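\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\Q}{\mathcal Q}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\done}{\hfill{\small$\blacksquare$}}

\begin{document}

\title{\LARGE \bf Adaptive Visual Tracking of Feasible Preplanned Trajectories Without Jacobian Rank Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which image-space trajectories can be tracked by a manipulator whose kinematics, camera, and dynamic parameters are unknown. We assume that the joint positions, joint velocities, and image positions are measured without noise, and that the feature points are initially visible and cannot touch the optical center. We construct one adaptive controller that, given the desired trajectory in advance, achieves asymptotic position and velocity tracking with bounded torque whenever the trajectory is feasible. Feasibility means that some joint motion with bounded velocity and acceleration tracks the trajectory asymptotically with a margin from the joint and visibility limits, and it is also necessary for tracking with such bounds and margins. The number of feature points is arbitrary, no rank condition is imposed on a true or estimated Jacobian matrix, and positive depth, visibility, and the joint limits are guaranteed. The controller makes nonconstructive choices over an infinite horizon, and we prove that finite preview is insufficient in general, even with a known model. Finite-search versions are given for feasible trajectories of known period and, without any preview, for trajectories that are exactly realizable with an extended Jacobian matrix of full column rank.
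\end{abstract}

\section{Introduction}

Image-based visual servoing closes the feedback loop of a robot directly on the image coordinates of feature points \cite{Hutchinson}, so that the final accuracy need not depend on calibration. The mapping from the joints to the image, however, is nonlinear and uncertain. It has singularities and several inverse branches, and it can be observed only while the features remain visible. Some of the resulting failures of image-based control are described in \cite{Chaumette}.

The uncertainty has been addressed by many adaptive schemes, for constant depth \cite{Cheah} and for time-varying depth \cite{Liu,WangLiuZhou,WangAut,Liang}. Wang \cite{Source} used a depth-related passivity property to prove the convergence of the image-space tracking errors without inverting the estimated depth. The image-space velocity measurement is avoided in \cite{WangAut,WangTCST}, and null-space interaction is added in \cite{Yan}. Two conditions on the \emph{closed-loop} signals remain in \cite[Theorem~1]{Source}: the true depth is assumed to stay uniformly positive, and the proof needs the estimated Jacobian matrix to keep full row rank with a bounded generalized inverse. Such conditions are typical of this line of work. Full row rank is impossible when there are more image coordinates than joints, and it limits a rigid end-effector to three feature points (see \cite[Assumption~1]{WangAut}). Model-free quasi-Newton schemes \cite{Piepmeier} also rely on a well-conditioned Jacobian estimate. When the model is known, singularities can be treated by damping, at a cost in accuracy \cite{Nakamura}, or crossed under a transversality condition \cite{Borisevich}. Visibility is enforced under calibration and depth errors in \cite{Bechlioulis}. To our knowledge, it has remained open whether the mere existence of a joint motion that performs the task is enough for adaptive tracking.

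In this paper, we show that it is enough, provided that the desired trajectory is known in advance, the measurements are noise-free, and the feature points cannot touch the optical center. The joint-to-image mapping is an unknown $C^1$ function, so no finite set of images determines it. The difficulty is that an arbitrarily small correction to what is known about this mapping may rule out the current joint plan and leave only plans on a remote branch. Changing branch causes a large image error, and convergence is lost if this happens infinitely often. We resolve the difficulty by ordering the plans according to their \emph{limit states along nested sequences of times}. With this ordering, successive plans almost meet in position and velocity, and the cost of replanning tends to zero.

Several ingredients are borrowed. The joint controller is that of Slotine and Li \cite{SlotineLi} with a logarithmic barrier \cite{Tee}, and its separation from the image-space design follows \cite{Source}. Raising an index until the controller stops failing comes from switching adaptive control \cite{Martensson,FuBarmish}. We also use the lower bound of Lipschitz optimization \cite{Shubert}, space-filling curves as in global search \cite{Strongin}, and Lipschitz-based safe exploration \cite{Sui,Prajapat}. The closest work in method is the consistent model chasing of Ho \emph{et al.} \cite{Ho}, where a convergent selection of consistent models yields finitely many violations of a control objective. That result needs a known compactly parameterized uncertainty set and a model-based controller with a positive robustness margin. Neither is assumed here.

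In summary, under the assumptions above, the contributions are as follows.
\begin{enumerate}
\item For preplanned trajectories, the convergence asserted in \cite[Theorem~1]{Source} is obtained under a condition that is necessary and sufficient (Theorem~1). Any number of feature points and singularities of any type are allowed. Positive depth, visibility, and the joint limits are guaranteed, and no kinematic regressor or image-space velocity is used.
\item The nonconstructive step of this controller is replaced by a finite search for feasible trajectories of known period, and by a finite search without preview under an extended Jacobian condition on one unknown exact realization (Theorem~2).
\item No deterministic controller with finite preview tracks all feasible trajectories, even for a known two-link arm with joint limits (Proposition~4).
\end{enumerate}
These results concern what adaptive control can achieve. The controllers are much more expensive than that of \cite{Source}, and we claim no convergence rate or a priori torque bound.

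\section{Kinematics and Dynamics}

We study an $n$-DOF (degree-of-freedom) manipulator carrying $m$ feature points that are observed by a fixed camera. The integers $n,m\ge1$ are arbitrary.

\subsection{Kinematics}

The joint position $q$ is regarded as a point of a flat $n$-torus $\Q$ with distance $d$. A freely rotating joint corresponds to a circle of length $2\pi$. A revolute or prismatic joint with limited travel is placed on a circle longer than both its travel and $2\pi$. If $d(q,q')<\pi$, then $q-q'\in\R^n$ denotes the shortest displacement. The joint limits define a known open set $\Q_0\subset\Q$, which may be all of $\Q$.

The image position $x_i\in\R^2$ and the depth $z_i$ of the $i$-th feature point satisfy
\begin{equation}\label{eq:proj}
z_i(q)\begin{bmatrix}x_i\\1\end{bmatrix}=y_i(q),\qquad i=1,\dots,m.
\end{equation}
For a pinhole camera, $y_i(q)=\mathcal H[r_i^\top(q),1]^\top$, with $\mathcal H$ the projection matrix and $r_i$ the Cartesian position of the point \cite{Liu}. We do not need this form, and we treat each $y_i$ as an unknown function.

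\emph{Assumption 1:} Each $y_i$ is $C^1$ on a neighborhood of the closure $\bar\Q_0$ and does not vanish on $\bar\Q_0$.

For a pinhole camera, this says that no feature point can be placed at the optical center. The workspace may extend outside the field of view and behind the camera.

Stacking the image positions gives $x=h(q)\in\R^{2m}$, with Jacobian matrix $Dh(q)$. The field of view is a known open set $\mathcal X\subset\R^{2m}$, possibly the whole space. The set of admissible configurations
\begin{equation}
\Omega=\{q\in\Q_0:\ z_i(q)>0\text{ for all }i,\ h(q)\in\mathcal X\}
\end{equation}
is unknown, and we suppose throughout that $q(0)\in\Omega$.

It is convenient to work with viewing directions. Let $\beta(x)$ be the stack of the unit vectors $[x_i^\top,1]^\top/\sqrt{1+|x_i|^2}$. The map $\beta$ is a diffeomorphism onto a product of open hemispheres in $(\mathbb S^2)^m$. Let $b(q)$ be the stack of the vectors $y_i(q)/|y_i(q)|$. By Assumption~1 and a cutoff outside a neighborhood of $\bar\Q_0$, we may regard $b$ as a $C^1$ map from $\Q$ to $\R^{3m}$. On $\Omega$, we have $b=\beta\circ h$. Define the \emph{clearance}
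\begin{equation}
\mu(q)=\min\Big\{1,\ d(q,\Q\setminus\Q_0),\ \operatorname{dist}\big(b(q),(\mathbb S^2)^m\setminus\beta(\mathcal X)\big)\Big\}
\end{equation}
where the distance to the empty set is infinite. These definitions give the following property.

\emph{Property 1:} The maps $b$ and $\mu$ are $L$-Lipschitz on $\Q$ for some unknown $L\ge1$, and $\Omega=\{\mu>0\}$. While $q\in\Omega$, both $b(q)$ and $\mu(q)$ can be computed from the measured $q$ and $x$. For $c>0$, the set $\{\mu\ge c\}$ is a compact subset of $\Omega$, so that on this set the depths have a positive lower bound and $h$ and $Dh$ are bounded and uniformly continuous.

\subsection{Dynamics}

The manipulator obeys
\begin{equation}\label{eq:dyn}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau
\end{equation}
with inertia matrix $M$, Coriolis and centrifugal matrix $C$, gravitational torque $g$, and control torque $\tau$. The functions in this subsection are smooth for $q$ near $\bar\Q_0$, and they have the standard properties below \cite{SlotineBook}.

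\emph{Property 2:} $M(q)=M^\top(q)$ is uniformly positive definite.

\emph{Property 3:} $\dot M(q)-2C(q,\dot q)$ is skew-symmetric.

\emph{Property 4:} There are a known regressor $Y_d$ and an unknown constant vector $a_d$ such that $M(q)\dot\zeta+C(q,\dot q)\zeta+g(q)=Y_d(q,\dot q,\zeta,\dot\zeta)a_d$ for all $\zeta,\dot\zeta\in\R^n$.

\section{Adaptive Control}

The controller measures $q$, $\dot q$, and $x$. The desired trajectory $x_d$ has bounded $x_d$, $\dot x_d$, and $\ddot x_d$, and we write $\Delta x=x-x_d$ and $b_d=\beta(x_d)$. The objective is $\Delta x\to0$ and $\Delta\dot x\to0$ with $q$ remaining in $\Omega$.

By a \emph{motion} we mean a $C^1$ curve in $\Q$ whose velocity is bounded and Lipschitz. Bounds on accelerations and torques are understood almost everywhere.

\emph{Definition 1:} The trajectory $x_d$ is \emph{feasible} if there is a motion $q^\ast$ on $[0,\infty)$ that starts at $q(0)$, stays in a compact subset of $\Omega$, and satisfies $h(q^\ast(t))-x_d(t)\to0$. Such a motion is called a \emph{realization}.

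The controller knows neither a realization nor any of its bounds. We first design a joint loop that preserves visibility, then a generator of joint commands, and finally three rules for selecting the plans that the generator follows.

\subsection{Passivity-Based Joint Control and Visibility}

For a joint command $q_c$ and a radius $\rho\in(0,1)$, define
\begin{equation}
e=q-q_c,\qquad \dot q_r=\dot q_c-\alpha e,\qquad s=\dot q-\dot q_r=\dot e+\alpha e
\end{equation}
with $\alpha>0$. The control and adaptation laws are
\begin{align}
\tau&=-Ks-\frac{e}{\rho^2-|e|^2}+Y_d(q,\dot q,\dot q_r,\ddot q_r)\hat a_d\label{eq:tau}\\
\dot{\hat a}_d&=-\Gamma_dY_d^\top(q,\dot q,\dot q_r,\ddot q_r)s\label{eq:adapt}
\end{align}
where $K$ and $\Gamma_d$ are arbitrary symmetric positive definite matrices.

\emph{Proposition 1:} Let $q_c(t_0)=q(t_0)$, and let $q_c$ be a motion on every bounded interval. As long as $q$ stays in a compact subset of $\Q_0$, the solution of (\ref{eq:dyn}), (\ref{eq:tau}), and (\ref{eq:adapt}) exists and satisfies $|e|<\rho$. If this holds for all $t\ge t_0$ and $q_c$ is a motion on $[t_0,\infty)$, then $e\to0$ and $\dot q$, $\ddot q$, $\hat a_d$, and $\tau$ are bounded.

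\emph{Proof:} With $\Delta a_d=\hat a_d-a_d$, let
\begin{equation}
V=\frac12s^\top M(q)s+\frac12\ln\frac{\rho^2}{\rho^2-|e|^2}+\frac12\Delta a_d^\top\Gamma_d^{-1}\Delta a_d.
\end{equation}
Properties 3 and 4 give $\dot V=-s^\top Ks-\alpha|e|^2/(\rho^2-|e|^2)\le0$. Hence $s$ and $\hat a_d$ are bounded, $|e|$ stays below a constant smaller than $\rho$, and $\dot e=s-\alpha e$ is bounded. This excludes finite escape. On an infinite interval, $e$ is square-integrable and uniformly continuous, so $e\to0$. If $\dot q_c$ and $\ddot q_c$ are bounded, then so are $\dot q$, $\dot q_r$, $\ddot q_r$, and $\tau$, and $\ddot q$ is bounded by Property~2.\done

The controller runs in \emph{epochs} $N=1,2,\dots$, where $N$ serves as a guess for all the unknown bounds. In epoch $N$, set
\begin{equation}
c=4^{-N}\mu(q(0)),\qquad \rho=c/N.
\end{equation}
The epoch begins by resetting the command to rest at the current configuration, denoted by $q^0$. It ends, and the next one begins, when $\mu(q)$ reaches $c$ (an \emph{alarm}) or when the selection rule described later reports \emph{failure}. Thus $\mu(q)\ge c$ during the epoch, and $\mu(q)\ge4c$ along the whole trajectory up to its start.

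Each epoch opens with a \emph{survey}. Take a finite set of nodes in $\Q$, including $q^0$, whose open $\rho$-balls cover $\Q$. Join two nodes by an edge if their distance is at most $2\rho$, and declare $q^0$ accepted. As long as an untested node is adjacent to an accepted one, move the command to it along edges through accepted nodes, and then return to $q^0$ in the same way. Each edge is traversed from rest to rest in unit time. The node is accepted if the measured clearance is at least $3c$ when the command arrives there. Unless an alarm interrupts it, the survey ends in finite time with a set $A$ of accepted nodes. Define
\begin{equation}
U=\{q:d(q,A)\le2\rho\},\qquad U^+=\{q:d(q,A)<4\rho\}.
\end{equation}
The set $U^+$ is open and connected, and all later commands in the epoch will lie in it.

In what follows, ``for large $N$'' means for all $N$ above a threshold that may depend on the system and on a fixed realization, but not on the history of the controller.

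\emph{Proposition 2:} No alarm occurs in an epoch with $N>3L$. If $q^\ast$ is a realization, then for large $N$ the set $U$ contains every point within distance $\rho$ of any $q^\ast(t)$.

\emph{Proof:} Since $|e|<\rho$, every accepted node has clearance at least $3c-L\rho$. The actual configuration is always within $5\rho$ of an already accepted node. Therefore $\mu(q)\ge3c-6L\rho=(3-6L/N)c>c$.

Suppose in addition that $4c\le\inf_t\mu(q^\ast(t))$. Follow the past trajectory backward from $q^0$ to $q(0)$, and then follow $q^\ast$ up to time $t$. On this path, $\mu\ge4c$. As the path is connected, the nodes whose open $\rho$-balls meet it form a connected subgraph containing $q^0$. When one of them is tested, $q$ is within $2\rho$ of the path, so that $\mu(q)\ge4c-2L\rho\ge3c$. All these nodes are thus accepted, and $d(q^\ast(t),A)<\rho$.\done

\subsection{Generation of the Joint Command}

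The controller keeps a set $\D(t)$ of visited configurations $v$, together with the measured values $b(v)$. Initially $\D(0)=\{q(0)\}$, and $q(t)$ is added whenever its distance from the set reaches $1/(1+t)$. The points of $\D(t)$ are at least $1/(1+t)$ apart. Hence $\D(t)$ is finite, and
\begin{equation}\label{eq:net}
d(q(t),\D(t))\le1/(1+t).
\end{equation}

Within epoch $N$, a \emph{plan} is a motion $p:[0,\infty)\to U$ with $|\dot p|\le N$ and $|\ddot p|\le N$. Let $p_0\equiv q^0$, and let $\theta_1$ be the later of the time $N+1$ and the end of the survey. The command waits at $q^0$ until $\theta_1$. The rest of the epoch is divided into \emph{stages} $k=1,2,\dots$, with stage $k$ starting at time $\theta_k$. Put $\D_k=\D(\theta_k)$ and
\begin{equation}\label{eq:E}
E_k(t,q)=\max_{v\in\D_k}\big\{|b_d(t)-b(v)|-Nd(q,v)\big\}.
\end{equation}
This function is known to the controller and is nondecreasing in $k$. By the triangle inequality, it is a lower bound on the true error:
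\begin{equation}\label{eq:lower}
E_k(t,q)\le|b_d(t)-b(q)|\qquad\text{if }N\ge L.
\end{equation}

At time $\theta_k$, a selection rule either reports failure or returns a plan $p_k$ and a switching time $t_k\ge\theta_k$. The mismatch between the old and new plans, the transfer duration, and the start of the next stage are defined by
\begin{align}
\eta_k&=\sqrt{\frac{d(p_k(t_k),p_{k-1}(t_k))}{N}}+\frac{|\dot p_k(t_k)-\dot p_{k-1}(t_k)|}{N}\label{eq:eta}\\
\ell_k&=\frac{\eta_k}{6}+\frac1k,\qquad\theta_{k+1}=t_k+\ell_k.\label{eq:ell}
\end{align}
On $[\theta_k,t_k]$ the command is $p_{k-1}$. If $d(p_k,p_{k-1})\le\rho$ throughout $[t_k,\theta_{k+1}]$, the command on this interval is
\begin{equation}\label{eq:blend}
q_c=p_{k-1}+\chi\Big(\frac{t-t_k}{\ell_k}\Big)(p_k-p_{k-1}),\qquad\chi(u)=3u^2-2u^3.
\end{equation}
Otherwise, it is any motion in $U^+$ that matches the position and velocity of $p_{k-1}$ at $t_k$ and those of $p_k$ at $\theta_{k+1}$. Such a motion exists because $U^+$ is open and connected. In both cases the command is $C^1$ and lies in $U^+$. Since $\ell_k\ge1/k$, the stages cannot accumulate in finite time.

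\emph{Proposition 3:} Suppose that some epoch never ends and that, in this epoch,
\begin{equation}\label{eq:cond}
\eta_k\to0,\qquad\limsup_{k\to\infty}\ \sup_{t\in[t_k,t_{k+1}]}E_k(t,p_k(t))\le0.
\end{equation}
Then $q$ stays in a compact subset of $\Omega$, the signals $\dot q$, $\hat a_d$, and $\tau$ are bounded, and $\Delta x\to0$ and $\Delta\dot x\to0$. This holds whether or not $N\ge L$.

\emph{Proof:} No alarm occurs in the epoch, so $q$ stays in $\{\mu\ge c\}$. Lift the plans to $\R^n$ so that $w=p_k-p_{k-1}$ is a shortest displacement at $t_k$. Since $\eta_k\le6\ell_k$, we have $|w(t_k)|\le36N\ell_k^2$ and $|\dot w(t_k)|\le6N\ell_k$. Together with $|\ddot w|\le2N$, this yields
\begin{equation}\label{eq:w}
|w|\le43N\ell_k^2,\qquad|\dot w|\le8N\ell_k\qquad\text{on }[t_k,\theta_{k+1}].
\end{equation}
As $\ell_k\to0$, all but finitely many transfers use (\ref{eq:blend}). For these transfers, the bounds $|\chi'|\le3/2$ and $|\chi''|\le6$ give
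\[
|\dot q_c|\le N+65N\ell_k,\qquad|\ddot q_c|\le N+24N+258N.
\]
Thus $q_c$ is a motion on the whole epoch. Proposition~1 gives the asserted boundedness, the boundedness of $\ddot q$, and $e\to0$. Combining the last fact with (\ref{eq:w}), we obtain
\begin{equation}\label{eq:follow}
\sup_{t\in[t_k,t_{k+1}]}d(q(t),p_k(t))\to0.
\end{equation}

The set $\D_\infty=\bigcup_t\D(t)$ is totally bounded, and each of its finite subsets is contained in $\D_k$ for all large $k$. Therefore $\kappa_k=\sup_{v\in\D_\infty}d(v,\D_k)\to0$. By (\ref{eq:net}), for each $t\in[t_k,t_{k+1}]$ there is $v\in\D_k$ with $d(q(t),v)\le\kappa_k+1/(1+t_k)$. From (\ref{eq:E}),
\begin{align}
|b(q(t))-b_d(t)|&\le Ld(q(t),v)+|b(v)-b_d(t)|\nonumber\\
&\le(L+N)d(q(t),v)+Nd(q(t),p_k(t))+E_k(t,p_k(t)).\label{eq:final}
\end{align}
By (\ref{eq:cond}) and (\ref{eq:follow}), it follows that $\beta(x)-\beta(x_d)\to0$. Since $x$ and $x_d$ are bounded and $\beta$ is continuous and injective, $\Delta x\to0$. Finally, $\Delta\dot x=Dh(q)\dot q-\dot x_d$ is uniformly continuous by Property~1 and the boundedness of $\dot q$, $\ddot q$, and $\ddot x_d$. Barbalat's lemma \cite{SlotineBook} gives $\Delta\dot x\to0$.\done

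\subsection{Adaptive Control for Preplanned Trajectories}

It remains to select plans that satisfy both conditions in (\ref{eq:cond}). We use the classical fact that every nonempty compact metric space is a continuous image of the Cantor set \cite[Theorem~4.18]{Kechris}. If the space is a convex subset $F$ of a normed space, linear interpolation across the gaps of the Cantor set makes it a continuous image of $[0,1]$. The same is then true of $\Q\times F$, because $\Q$ is a continuous image of a box. Products carry the maximum metric, again denoted by $d$.

Let $\Xi=\Q\times\{u\in\R^n:|u|\le N\}$, fix a continuous surjection $\gamma:[0,1]\to\Xi$, and denote the state of a plan by $\xi_p(t)=(p(t),\dot p(t))\in\Xi$.

\emph{Rule A:} Let $I_0$ be the set of positive integers. A \emph{candidate} at stage $k$ is a triple $(p,I,\lambda)$, consisting of a plan, an infinite set $I\subset I_{k-1}$, and a label $\lambda\in[0,1]$, such that
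\begin{equation}\label{eq:cand}
\limsup_{t\to\infty}E_k(t,p(t))\le0,\qquad\lim_{i\to\infty,\ i\in I}\xi_p(i)=\gamma(\lambda).
\end{equation}
Report failure if there is no candidate. Otherwise, let $\underline\lambda_k$ be the infimum of the labels of the candidates, and choose a candidate $(p_k,I_k,\lambda_k)$ with $\lambda_k\le\underline\lambda_k+1/k$. Then choose $t_k\in I_k$, with $t_k\ge\theta_k$, so large that
\begin{align}
E_k(t,p_k(t))&\le1/k\quad\text{for all }t\ge t_k\label{eq:A1}\\
d(\xi_{p_j}(t_k),\gamma(\lambda_j))&\le1/k\quad\text{for }j\in\{k-1,k\},\ j\ge1.\label{eq:A2}
\end{align}
The requirement for $j=k-1$ can be met because $I_k\subset I_{k-1}$.

The design is now complete, and the main result is the following.

\emph{Theorem 1:} Let Assumption~1 hold, let $q(0)\in\Omega$, and let $x_d$ be known in advance on $[0,\infty)$. Apply the controller of Sections III-A and III-B with Rule~A, with arbitrary $\dot q(0)$ and $\hat a_d(0)$. Then the solution exists for all $t\ge0$ and $q(t)\in\Omega$. Moreover, the following statements are equivalent.
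\begin{enumerate}
\item[(a)] The trajectory $x_d$ is feasible.
\item[(b)] Under this controller, $q$ stays in a compact subset of $\Omega$ (so the depths are uniformly positive), $\dot q$, $\hat a_d$, and $\tau$ are bounded, and $\Delta x\to0$ and $\Delta\dot x\to0$ as $t\to\infty$.
\item[(c)] Some bounded torque input, possibly chosen with full knowledge of the system, keeps $q$ in a compact subset of $\Omega$, keeps $\dot q$ bounded, and achieves $\Delta x\to0$.
\end{enumerate}

\emph{Proof:} Within an epoch, $q$ lies in $\{\mu\ge c\}$, and the solution exists by Proposition~1. By Proposition~2, every epoch with $N>3L$ completes its survey and thus lasts at least one time unit. The epochs therefore do not accumulate in finite time, which proves the first assertion.

Clearly (b) implies (c). Under (c), $\ddot q$ is bounded by (\ref{eq:dyn}) and Property~2, so the resulting trajectory is a realization, and (a) holds.

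Assume (a), and let $q^\ast$ be a realization. For large $N$, there is no alarm and $q^\ast$ is a plan, by Proposition~2. By (\ref{eq:lower}), this plan satisfies the first condition in (\ref{eq:cand}) at every stage. Whatever the infinite set $I_{k-1}$ is, the compactness of $\Xi$ gives an infinite subset $I$ along which $\xi_{q^\ast}$ converges, and the limit equals $\gamma(\lambda)$ for some $\lambda$. Hence Rule~A never fails for large $N$. It follows that some epoch never ends.

Consider that epoch. Since $E_k\le E_{k+1}$ and $I_k\subset I_{k-1}$, every candidate at stage $k+1$ is also a candidate at stage $k$. The sequence $\underline\lambda_k$ is therefore nondecreasing, and it is bounded by $1$. As $\underline\lambda_k\le\lambda_k\le\underline\lambda_k+1/k$, the labels $\lambda_k$ converge, and so do the points $\gamma(\lambda_k)$. By (\ref{eq:A2}),
\[
d\big(\xi_{p_k}(t_k),\xi_{p_{k-1}}(t_k)\big)\le\frac2k+d\big(\gamma(\lambda_k),\gamma(\lambda_{k-1})\big)\to0.
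\]
Thus $\eta_k\to0$. The second condition in (\ref{eq:cond}) follows from (\ref{eq:A1}), and Proposition~3 gives (b).\done

\emph{Remark 1:}
\begin{enumerate}
\item For a revolute arm, the depth and rank conditions used in \cite[Theorem~1]{Source} imply feasibility with $\Q_0=\Q$ and $\mathcal X=\R^2$. Indeed, the proof there shows that $x$, $\dot q$, and $\ddot q$ are bounded, so the closed-loop trajectory is a realization. Section~IV shows that the converse is false.
\item The nonvanishing part of Assumption~1 is what allows positive depth to be guaranteed. It can be dropped from the implication (a)$\Rightarrow$(b) if, as in \cite{Source}, one instead assumes that the depths stay above some $z_0>0$ in closed loop. To see this, decrease $z_0$ so that it also bounds the depths along $q^\ast$ from below. Replace the third entry $z_i$ of $y_i$ by $\varphi(z_i)$, where $\varphi$ is smooth, positive, and equal to the identity on $[z_0/2,\infty)$. The modified system satisfies Assumption~1 and has the same realization and the same closed-loop trajectory.
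\end{enumerate}

\subsection{Finite-Search and Causal Adaptive Control}

Rule~A is a nonconstructive selection that inspects the entire future of $x_d$. We now give two rules that examine only finitely many alternatives at each stage. The first is for periodic trajectories, and the second is for the following class.

\emph{Definition 2:} The trajectory $x_d$ is \emph{regular} if there are a realization $q^\ast$, a time $t^\ast$, and a $C^1$ map $\psi:\Q\to\R^n$ such that $h(q^\ast(t))=x_d(t)$ and $\psi(q^\ast(t))=0$ for $t\ge t^\ast$, and $[Dh^\top,D\psi^\top]^\top$ has rank $n$ on the closure of $q^\ast([t^\ast,\infty))$.

With $\psi=0$, this covers square and overdetermined feature sets whose Jacobian matrix has full column rank along an exact realization. For redundant arms, it is the extended Jacobian condition of \cite{Baillieul}. The controller does not know $q^\ast$, $t^\ast$, or $\psi$.

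The two rules have a common form. Each uses a continuous map $\gamma$ of $[0,1]$ onto a compact space, a finite list $\mathcal P_k$ of plans, and a test. Put
\begin{equation}
\epsilon_k=\frac{\rho}{Nk}\le\frac1{Nk}.
\end{equation}
Choose finite sets $\{0,1\}\subset\Lambda_1\subset\Lambda_2\subset\cdots\subset[0,1]$ such that $\gamma$ varies by at most $\epsilon_k$ on each interval between consecutive points of $\Lambda_k$, and let $\lambda_0=0$. At stage $k$, the rule tests all pairs $(p,\lambda)\in\mathcal P_k\times\Lambda_k$ with $\lambda\ge\lambda_{k-1}$. It selects a passing pair with the smallest label, denoted by $\lambda_k$, and reports failure if no pair passes. The lists $\mathcal P_k$ required below exist by the Arzel\`a--Ascoli theorem and depend only on known quantities.

\emph{Rule B} (for $x_d$ of known period $T$): Let $\gamma$ map onto $\Xi$, and partition $\Xi$ into finitely many cells of diameter at most $\epsilon_k$, say $n_k$ of them. The list $\mathcal P_k$ consists of plans with assigned periods $jT$, $1\le j\le n_k$. It is chosen so that for every such $j$ and every $jT$-periodic plan $\tilde p$, some $p\in\mathcal P_k$ has $\sup_td(\xi_p(t),\xi_{\tilde p}(t))\le\epsilon_k$. The test is
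\begin{equation}\label{eq:B}
d(\xi_p(0),\gamma(\lambda))\le1/k,\qquad E_k(t,p(t))\le1/k\ \text{ over one period of }p.
\end{equation}
Let $t_1$ be the first multiple of $T$ not earlier than $\theta_1$. For $k\ge2$, let $t_k$ be the first time not earlier than $\theta_k$ that differs from $t_{k-1}$ by a whole number of assigned periods of $p_{k-1}$. Return $p_k(t)=p(t-t_k)$, where the selected plan $p$ is extended periodically.

\emph{Rule C} (no preview): Let $F$ be the set of maps $\Q\to\R^{3m+n}$ whose supremum norm and Lipschitz constant are at most $N$. It is convex and compact in the supremum norm. Let $\gamma(\lambda)=(q_\lambda,f_\lambda)$ map onto $\Q\times F$, and write $f_d(t)=(b_d(t),0)$. Set $t_k=\theta_k$, and choose $\mathcal P_k$ so that every plan is within distance $\epsilon_k$ of one of its members throughout $[0,t_k]$. The test is
\begin{gather}
d(p(N),q_\lambda)\le1/k,\qquad E_k(t_k,p(t_k))\le1/k\label{eq:C1}\\
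|f_\lambda(p(t))-f_d(t)|\le1/k\label{eq:C2}\\
d(v,p(t))\le N|f_\lambda(v)-f_d(t)|+1/k\label{eq:C3}
\end{gather}
for all $t\in[N,t_k]$ and all $v\in\Q$ with $d(v,p(t))\le1/N$. Return the selected plan as $p_k$. The role of $f_\lambda$ is to certify that the past of $x_d$ singles out one branch. This rule uses neither future values nor derivatives of $x_d$.

\emph{Theorem 2:} Let Assumption~1 hold and $q(0)\in\Omega$. For arbitrary $\dot q(0)$ and $\hat a_d(0)$, the controller of Sections III-A and III-B has all the properties in Theorem~1(b) in each of the following cases:
\begin{enumerate}
\item[(i)] $x_d$ is feasible and has known period $T$, and Rule~B is used;
\item[(ii)] $x_d$ is regular, and Rule~C is used.
\end{enumerate}

\emph{Proof:} As in Theorem~1, it suffices to show that the rule never fails for large $N$ and that (\ref{eq:cond}) holds in any epoch that never ends. Two observations serve both rules. First, in an epoch that never ends, $\lambda_k$ is nondecreasing, so $\gamma(\lambda_k)$ converges. Second, given $\bar\lambda\in[0,1]$, let $\bar\lambda_k$ be the largest element of $\Lambda_k\cap[0,\bar\lambda]$. This sequence is nondecreasing, and $d(\gamma(\bar\lambda_k),\gamma(\bar\lambda))\le\epsilon_k$. If at every stage $\bar\lambda_k$ passes the test with some $p\in\mathcal P_k$, then by induction $\lambda_{k-1}\le\bar\lambda_k$, and the rule never fails.

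\emph{Absence of failure in case (i).} Let $q^\ast$ be a realization and let $N$ be large. Choose $\bar\lambda$ such that $\gamma(\bar\lambda)$ is a cluster point of the states $\xi_i=\xi_{q^\ast}(iT)$. Fix $k$, and take $i_0$ with $|b(q^\ast(t))-b_d(t)|\le\epsilon_k$ for $t\ge i_0T$. Form a directed graph on the $n_k$ cells by drawing, for each $i\ge i_0$, an arc from the cell of $\xi_i$ to that of $\xi_{i+1}$. For some cell, there are infinitely many $i$ such that $\xi_i$ lies in this cell and is within $\epsilon_k$ of $\gamma(\bar\lambda)$. This cell lies on a closed walk, and a shortest closed walk starting from it has $j\le n_k$ arcs.

Each arc of this walk corresponds to a piece $q^\ast|_{[iT,(i+1)T]}$. In cyclic order, the final state of each piece is within $\epsilon_k$ of the initial state of the next. Add to each piece the cubic polynomial that vanishes with its derivative at the left end and removes the mismatch in position and velocity at the right end. This polynomial and its first two derivatives are bounded by $c_T\epsilon_k$, where $c_T$ depends only on $T$, and $c_T\epsilon_k\le\rho<1$ once $N\ge c_T$. By Proposition~2, for large $N$ the corrected pieces form a $jT$-periodic plan $\tilde p$. Since $b_d$ has period $T$,
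\[
d(\xi_{\tilde p}(0),\gamma(\bar\lambda))\le2\epsilon_k,\qquad|b(\tilde p(t))-b_d(t)|\le(1+Lc_T)\epsilon_k.
\]
Let $p\in\mathcal P_k$ approximate $\tilde p$. Using (\ref{eq:lower}), we obtain
\[
d(\xi_p(0),\gamma(\bar\lambda_k))\le4\epsilon_k,\qquad E_k(t,p(t))\le(1+L+Lc_T)\epsilon_k.
\]
Thus $(p,\bar\lambda_k)$ passes (\ref{eq:B}) whenever, in addition, $N\ge\max\{4,1+L+Lc_T\}$. None of these thresholds on $N$ depends on $k$.

\emph{Convergence in case (i).} The choice of $t_k$ gives $\xi_{p_{k-1}}(t_k)=\xi_{p_{k-1}}(t_{k-1})$. By (\ref{eq:B}), for $k\ge2$,
\[
d\big(\xi_{p_k}(t_k),\xi_{p_{k-1}}(t_k)\big)\le\frac1k+\frac1{k-1}+d\big(\gamma(\lambda_k),\gamma(\lambda_{k-1})\big)\to0.
\]
Also, $t_k$ is a multiple of $T$, so $E_k(t,p_k(t))\le1/k$ for all $t$. This proves (\ref{eq:cond}).

\emph{Absence of failure in case (ii).} Let $f=(b,\psi)$, so that $f(q^\ast(t))=f_d(t)$ for $t\ge t^\ast$. On $\Omega$, the matrices $Db$ and $Dh$ have the same null space. Hence $Df$ is injective on the compact closure of $q^\ast([t^\ast,\infty))$. By the uniform continuity of $Df$, there is $L_1\ge L$ that bounds the supremum norm and the Lipschitz constant of $f$ and satisfies
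\begin{equation}\label{eq:inj}
d(v,q^\ast(t))\le L_1|f(v)-f_d(t)|\quad\text{if }t\ge t^\ast\text{ and }d(v,q^\ast(t))\le1/L_1.
\end{equation}
Let $N\ge\max\{2L_1,t^\ast\}$ be large enough that $q^\ast$ is a plan. Choose $\bar\lambda$ with $\gamma(\bar\lambda)=(q^\ast(N),f)$, and let $p\in\mathcal P_k$ approximate $q^\ast$ on $[0,t_k]$. For the pair $(p,\bar\lambda_k)$, the two left sides in (\ref{eq:C1}) are at most $2\epsilon_k$ and $L\epsilon_k$, and the left side of (\ref{eq:C2}) is at most $(1+L_1)\epsilon_k$. Each of these bounds is at most $1/k$. If $t\in[N,t_k]$ and $d(v,p(t))\le1/N$, then $d(v,q^\ast(t))\le2/N\le1/L_1$, and (\ref{eq:inj}) gives
\[
d(v,p(t))\le L_1|f_{\bar\lambda_k}(v)-f_d(t)|+(1+L_1)\epsilon_k.
\]
This implies (\ref{eq:C3}), so the pair passes.

\emph{Convergence in case (ii).} Let $\delta_k(t)=d(p_{k+1}(t),p_k(t))$. Suppose that $t\in[N,t_k]$ and $\delta_k(t)\le1/N$. Applying (\ref{eq:C3}) at stage $k$ with $v=p_{k+1}(t)$, and then (\ref{eq:C2}) at stage $k+1$, yields
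\[
\delta_k(t)\le\zeta_k:=N\|f_{\lambda_k}-f_{\lambda_{k+1}}\|_\infty+\frac{N+1}{k}.
\]
Since $\gamma(\lambda_k)$ converges, $\zeta_k\to0$, and $\delta_k(N)\to0$ by (\ref{eq:C1}). For large $k$, the continuous function $\delta_k$ starts below $1/N$ at $t=N$ and takes no value in the nonempty interval $(\zeta_k,1/N]$ on $[N,t_k]$. Therefore $\delta_k\le\zeta_k$ on all of $[N,t_k]$.

The displacement $w=p_{k+1}-p_k$ satisfies $|\ddot w|\le2N$. Taylor's formula on $[t_k-\sqrt{\zeta_k},t_k]\subset[N,t_k]$ gives $|\dot w(t_k)|\le(2+N)\sqrt{\zeta_k}$. Continue $w$ in $\R^n$ up to $t_{k+1}=t_k+\ell_k$. The sequences $\eta_k$ and $\ell_k$ are bounded because $\Xi$ is compact, and hence
\[
|w(t_{k+1})|\le N\ell_k^2+o(1),\qquad|\dot w(t_{k+1})|\le2N\ell_k+o(1).
\]
From (\ref{eq:eta}) and (\ref{eq:ell}), we get $\eta_{k+1}\le3\ell_k+o(1)=\eta_k/2+o(1)$. Thus $\eta_k\to0$ and $\ell_k\to0$. Finally, (\ref{eq:E}) and (\ref{eq:C1}) give
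\[
E_k(t,p_k(t))\le1/k+\big(N^2+\sup|\dot b_d|\big)\ell_k\qquad\text{on }[t_k,t_{k+1}]
\]
which completes the proof of (\ref{eq:cond}).\done

\emph{Remark 2:}
\begin{enumerate}
\item The command generator uses the joint loop only through the conclusions of Proposition~1. The design therefore has a separation property like that of \cite{Source}: any joint servo with these guarantees can replace (\ref{eq:tau}) and (\ref{eq:adapt}).
\item Theorem~2(i) allows arbitrary singularities. Theorem~2(ii) places a rank condition on one unknown realization, and none on the closed-loop signals. For a redundant arm, we do not claim that every trajectory tracked by the causal controller of \cite{Source} is regular. Such a trajectory is covered by Theorem~1, but with preview.
\end{enumerate}

\section{Analytical Examples}

In place of simulations, we examine a system on which the scope of the results can be checked exactly. A planar arm with two unit links carries one feature point at its tip, and the image plane is parallel to the plane of motion. With unit depth and scaling,
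\begin{equation}\label{eq:arm}
h(q)=2\cos\frac{q_2}{2}\begin{bmatrix}\cos\vartheta\\ \sin\vartheta\end{bmatrix},\qquad\vartheta=q_1+\frac{q_2}{2}.
\end{equation}
Take $\Q_0=\{|q_1|<\pi/3,\ |q_2|<2\pi/3\}$, $\mathcal X=\R^2$, and $q(0)=\dot q(0)=0$.

We first consider $x_d=[2\cos\phi,0]^\top$ with $\phi(t)=(\pi/4)\sin t$. This trajectory is periodic and has the realization $q^\ast=[-\phi,2\phi]^\top$, so Theorems 1 and 2(i) apply. In contrast, suppose that the controller of \cite{Source} is applied with only the camera parameters uncertain. Its estimated Jacobian matrix is then the product of a matrix of camera estimates and image positions with the $3\times2$ position Jacobian matrix of the arm, which has rank one when $\sin q_2=0$. If the generalized inverse were bounded, the analysis in \cite{Source} would give bounded estimates and $\Delta x\to0$. This would force $\sin q_2(i\pi)\to0$ as the integer $i\to\infty$. The smallest singular value of the estimated Jacobian matrix would then tend to zero at these times, which is a contradiction. The rank condition of \cite{Source} thus fails on this task for every choice of gains and initial estimates.

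We next show that the preview in Theorem~1 cannot be made finite. Related topological obstructions to inverse kinematic algorithms are studied in \cite{Baker}. Let $\mathcal R$ be the set of trajectories $h(q^\ast)$, where $q^\ast$ is a $C^\infty$ motion that starts at $0$ and stays in a compact subset of $\Q_0$. All of them are feasible. Consider a deterministic controller, which may know the model, that produces a continuous trajectory $q:[0,\infty)\to\Q_0$ for every $x_d\in\mathcal R$. We say that it has \emph{finite preview} if, for every $x_d\in\mathcal R$ and every $t$, there is a finite $t'\ge t$ such that all members of $\mathcal R$ that agree with $x_d$ on $[0,t']$ produce the same $q(t)$. The horizon $t'$ may depend on both $t$ and $x_d$.

\emph{Proposition 4:} For every such controller with finite preview, there is $x_d\in\mathcal R$ with $\limsup_{t\to\infty}|\Delta x(t)|\ge1/2$.

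\emph{Proof:} We construct $q^\ast$ in consecutive rounds. Every move is along a straight segment in the joint space, takes unit time, and follows one fixed monotone $C^\infty$ profile that is flat at both ends. A round starts at some time $a$ with $q^\ast(a)=0$ and has a sign $\sigma=\pm1$. In this round, $q^\ast$ moves to $\sigma[-\pi/4,\pi/2]^\top$, waits there until a time $t'\ge a+1$, moves to $\sigma[\pi/4,\pi/2]^\top$, and returns to $0$. For any signs and waiting times, $x_d=h(q^\ast)$ belongs to $\mathcal R$. By (\ref{eq:arm}), $x_d$ is independent of $\sigma$ up to time $t'$. Moreover, $|x_d|=\sqrt2$ on $[a+1,t'+1]$, and $x_d(t'+1)=[0,\sigma\sqrt2]^\top$.

Given the earlier rounds, apply the controller to the provisional trajectory that waits forever after time $a+1$. Let $t'$ be a preview horizon for the time $a+1$, and choose $\sigma$ such that $\sigma q_2(a+1)\le0$. The final trajectory agrees with the provisional one on $[0,t']$, so it produces the same $q(a+1)$.

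Suppose that $|\Delta x|<1/2$ on $[a+1,t'+1]$. Then $|x|<\sqrt2+1/2<2$, so $q_2$ does not vanish on this interval, and $\sigma q_2(t'+1)<0$. The joint limits give $-2\pi/3<\sigma\vartheta(t'+1)<\pi/3$. The angle between $x(t'+1)$ and $x_d(t'+1)$ therefore exceeds $\pi/6$, and
\[
|\Delta x(t'+1)|\ge\sqrt2\sin(\pi/6)>1/2.
\]
This is a contradiction. Hence the error reaches $1/2$ in every round.\done

\section{Conclusion}

We have shown that feasibility is necessary and sufficient for the adaptive tracking of a preplanned image-space trajectory with bounded signals and a margin from the constraints, when the measurements are noise-free and the feature points cannot touch the optical center. The result needs no kinematic or camera model and no Jacobian rank condition, and the controller guarantees positive depth, visibility, and the joint limits. Unlimited preview cannot be avoided at this level of generality. A finite search at each stage suffices for feasible trajectories of known period and, without preview, for regular trajectories. Efficient implementations, prescribed torque limits, and measurement noise are left for future work.

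\end{document}
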